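\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\ba{\bm{a}}
\newcommand\bb{\bm{b}}
\newcommand\be{\bm{e}}
\newcommand\f{\bm{f}}
\newcommand\F{\bm{F}}
\newcommand\g{\bm{g}}
\newcommand\br{\bm{r}}
\newcommand\bu{\bm{u}}
\newcommand\bv{\bm{v}}
\newcommand\x{\bm{x}}
\newcommand\X{\bm{X}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bmu{\bm{\mu}}
\newcommand\bxi{\bm{\xi}}
\newcommand\bz{\bm{0}}
\newcommand\R{\mathbf{R}}
\newcommand\tr{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{A sharp threshold for sparse sum-of-norms clustering of a mixture of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
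\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering groups $n$ points in $\R^d$ by solving a convex problem with one penalty term per pair of points. Jiang, Vavasis and Zhai proved that it recovers a mixture of Gaussians as $n\to\infty$ when all terms are present and equally weighted. We determine how many terms can be removed if the weights are fixed before the samples are seen. Consider $K$ equally likely components of variance $\sigma^2$, with means at most $\Delta$ apart, and $Dn/2$ terms. As $K$ grows, the threshold for misplacing only a small fraction of one component's worth of samples is
\[
1/D+2d\sigma^2/\Delta^2=1/K^2.
\]
When the left side is larger, recovery fails for every graph and every arrangement of the means. When it is smaller, a random regular graph recovers equidistant means. Thus about $K^2$ neighbors per sample are needed, however far apart the means are. We also show that for arbitrary spherical mixtures, $O(n)$ terms suffice at the separation of Jiang et al., up to a constant factor.
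\end{abstract}

\section{Introduction}

Given $\ba_1,\ldots,\ba_n\in\R^d$ and $\lambda>0$, sum-of-norms clustering \cite{pelckmans,hocking,lindsten} computes the unique optimizer $\x^*$ of
\begin{equation}
\min_{\x_1,\ldots,\x_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{\x_i-\ba_i}^2+\lambda\sum_{i<j}p_{ij}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
and places $i$ and $j$ together when $\x_i^*=\x_j^*$. Vector norms are Euclidean. The weights satisfy $p_{ij}=p_{ji}\ge0$ and $p_{ii}=0$. We write $s_i=\sum_jp_{ij}$ and scale the weights so that $\sum_is_i=n$. They have \emph{average degree at most $D$} if at most $Dn/2$ terms of the penalty have positive weight.

Our data come from a mixture of $K\ge2$ spherical Gaussians. Independently for each $i$, a label $\ell_i$ takes the value $m$ with probability $w_m>0$, and $\ba_i=\bmu_{\ell_i}+\sigma_{\ell_i}\g_i$ for an independent $\g_i\sim N(\bz,I)$. Let $G_m=\{i:\ell_i=m\}$. We say that $\x^*$ has \emph{error at most $\eta$} if there are distinct points $\hat\x_1,\ldots,\hat\x_K$ for which the set of misplaced samples $O=\{i:\x_i^*\ne\hat\x_{\ell_i}\}$ satisfies
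\begin{equation}
|O|\le\eta n\qquad\mbox{and}\qquad\sum_{i\in O}s_i\le\eta n.
\label{eq:error}
\end{equation}
The two requirements coincide when all $s_i$ are equal. The range of interest is $\eta<w_{\min}$, since otherwise an entire component could be lost. The mixture is fixed as $n\to\infty$, and $c,C$ denote positive absolute constants that may differ between statements.

Jiang, Vavasis and Zhai \cite{JVZ} studied equal weights, removing a dependence on $n$ from a theorem of Panahi et al.\ \cite{panahi}. Applied to balls that hold all but $\eta/2$ of each Gaussian, their theorem gives error at most $\eta\le1/2$ for a suitable $\lambda$, with probability tending to $1$, whenever
\begin{equation}
\min_{m\ne k}\norm{\bmu_m-\bmu_k}\ge\frac{C\sigma_{\max}\sqrt{d+\log(1/\eta)}}{w_{\min}}.
\label{eq:jvz}
\end{equation}
Their argument needs all $\binom n2$ terms, which is costly in the very regime $n\to\infty$ that it addresses. It rests on a characterization by Chiquet et al.\ \cite{chiquet} under which each cluster can be examined without regard to the others. Jiang et al.\ point out that this property is lost for unequal weights, and they leave that case as a challenge.

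This note determines how far their theorem extends to weights that do not depend on the samples. Such weights arise when the pairs are subsampled, or when the graph is a communication network unrelated to the labels. Suppose that $w_m=1/K$ and $\sigma_m=\sigma$ for all $m$, and let $\Delta=\max_{m,k}\norm{\bmu_m-\bmu_k}>0$. The answer is governed by
\begin{equation}
Q=K^2\left(\frac1D+\frac{2d\sigma^2}{\Delta^2}\right).
\label{eq:Q}
\end{equation}
Fix $\epsilon\in(0,1)$ and let $K$ be large. If $Q\ge1+\epsilon$, then the error exceeds $c\epsilon^2/K$ for every $\lambda$. This is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. It covers all means and all weights of average degree at most $D$, provided only that no single sample carries a fixed share of the total weight. If $Q\le1-\epsilon$ and the means are equidistant, then a random $D$-regular graph has error at most $e^{-c\epsilon^2K}$. This follows from Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. That theorem also preserves the guarantee \eqref{eq:jvz}, for any mixture and small $\eta$, with degree $Cw_{\min}^{-2}\log(1/\eta)$. We show that this degree has the optimal order in fixed dimension.

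One might expect degree about $K\log K$ to be enough, since nearly all of each $G_m$ is then connected. The obstacle is the other components. With equal weights they pull identically on all members of a cluster. With $D$ neighbors, the pull varies from one member to the next by about $\lambda/\sqrt D$, regardless of distance, while the force holding a member in its cluster is only about $\lambda/K$.

Several earlier results concern unequal weights. Sun, Toh and Yuan \cite{STY} prove exact recovery assuming, among other things, that every pair within a cluster has positive weight; Yagishita and Gotoh \cite{YG} extend this to other losses. Rosen and Xu \cite{RX} bound the mean squared error on general connected graphs. Their consistency result for random graphs has growing degrees and makes edges within a cluster much likelier than edges between clusters. Dunlap and Mourrat analyze weights that decay with distance \cite{DMlocal}, and they prove that equal weights fail to separate two nearby balls \cite{DMballs}. We know of no earlier threshold for the number of terms.

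Our proofs use the deterministic conditions of Section~\ref{sec:conditions}. The lower bound tests optimality against the noise itself, as Dunlap and Mourrat \cite{DMballs} do for equal weights, but our noise includes the random pull of the other clusters. The competition between this pull and cohesion resembles the random-field argument of Imry and Ma \cite{IM}. The upper bound starts from the least-squares multipliers of \cite{JVZ}, discards atypical samples by a peeling procedure like that of Alon and Kahale \cite{AK}, and repairs the multipliers with a flow.

\section{Cluster conditions for unequal weights}
\label{sec:conditions}

Write $p(S,S')=\sum_{i\in S,j\in S'}p_{ij}$ and $p(i,S)=p(\{i\},S)$. A point $\x$ solves \eqref{eq:son} if and only if there are subgradients $\z_{ij}=-\z_{ji}$ of the norm at $\x_i-\x_j$ such that
\begin{equation}
(\ba_i-\x_i)/\lambda=\sum_jp_{ij}\z_{ij}\qquad\forall i.
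\label{eq:kkt}
\end{equation}
Thus $\norm{\z_{ij}}\le1$, and $\z_{ij}$ is the unit vector along $\x_i-\x_j$ when $\x_i\ne\x_j$.

For the necessary condition, given distinct $\hat\x_1,\ldots,\hat\x_K$, define $\bu_{mm}=\bz$ and
\begin{equation}
\bu_{mk}=\frac{\hat\x_m-\hat\x_k}{\norm{\hat\x_m-\hat\x_k}}\quad(m\neq k),\qquad
\F_i=\frac{\ba_i-\hat\x_{\ell_i}}{\lambda}-\sum_jp_{ij}\bu_{\ell_i\ell_j}.
\label{eq:F}
\end{equation}

For the sufficient condition, let $A_1,\ldots,A_K$ be disjoint nonempty sets of indices, and let $B$ contain the remaining indices. Let $\tilde\x$ solve \eqref{eq:son} subject to being constant on each $A_m$. The optimality conditions of this smaller problem supply subgradients $\z_{ij}=-\z_{ji}$ for the pairs that do not lie in a common $A_m$. They satisfy \eqref{eq:kkt} for $i\in B$, and the residuals
\begin{equation}
\br_i=(\ba_i-\tilde\x_i)/\lambda-\sum_{j\notin A_m}p_{ij}\z_{ij},\qquad i\in A_m,
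\label{eq:resid}
\end{equation}
sum to zero over each $A_m$. All terms joining $A_m$ to $A_k$ merge into one, so we may take a common value of $\z_{ij}$ on $A_m\times A_k$.

\begin{theorem}
\label{thm:cond}
(a) Necessary condition: Suppose $\x^*$ has error at most $\eta$, with centers $\hat\x_m$. Then for all vectors $\bv_i$ of norm at most $T$,
\begin{equation}
Z(\bv):=\sum_i\ip{\bv_i}{\F_i}-\sum_{i<j,\ \ell_i=\ell_j}p_{ij}\norm{\bv_i-\bv_j}\le 2T\eta n+T\sum_{i\in O}\norm{\F_i}.
\label{eq:nec1}
\end{equation}
In addition,
\begin{equation}
Z_0:=\sum_i\min\big\{1,(\norm{\F_i}-p(i,G_{\ell_i}))_+\big\}\le3\eta n.
\label{eq:nec2}
\end{equation}

(b) Sufficient condition: Let $0<\gamma<1$. Suppose that for each $m$ there are a number $h_m>0$ and vectors $\z^0_{ij}=-\z^0_{ji}$, $i,j\in A_m$, of norm at most $1-\gamma$, such that
\begin{align}
p(S,A_m\setminus S)&\ge h_m|S|&&\forall S\subseteq A_m\mbox{ with }|S|\le|A_m|/2,\label{eq:suf1}\\
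\Big\|\br_i-\sum_{j\in A_m}p_{ij}\z^0_{ij}\Big\|&\le\gamma h_m/2&&\forall i\in A_m.\label{eq:suf2}
\end{align}
Then $\x^*=\tilde\x$.
\end{theorem}

\noindent{\bf Note}: The ingredients here are standard. Passing to a smaller problem is the method of \cite{chiquet}, flow conditions for this kind of penalty appear in \cite{jung}, and the step from cuts to Euclidean distances is as in \cite{LLR}.

\begin{proof}
\underline{Proof of (a)}\\
For $i\notin O$, equation \eqref{eq:kkt} reads $\F_i=\sum_jp_{ij}(\z_{ij}-\bu_{\ell_i\ell_j})$. The difference in parentheses vanishes if $j\notin O$ and $\ell_j\ne\ell_i$. It equals $\z_{ij}$ if $\ell_j=\ell_i$, and its norm never exceeds $2$. Hence $\norm{\F_i}\le p(i,G_{\ell_i})+2p(i,O)$, and \eqref{eq:nec2} follows from \eqref{eq:error}.

Next take the inner product with $\bv_i$ and sum over $i\notin O$. The terms with $j\in O$ contribute at most $2T\eta n$. The others combine in pairs with equal labels to give $p_{ij}\ip{\bv_i-\bv_j}{\z_{ij}}\le p_{ij}\norm{\bv_i-\bv_j}$. This proves \eqref{eq:nec1}.

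\medskip\noindent\underline{Proof of (b)}\\
Fix $m$; all indices below range over $A_m$. For any vectors $\bv_i$,
\begin{equation}
\frac{h_m}{|A_m|}\sum_{i<j}\norm{\bv_i-\bv_j}\le\sum_{i<j}p_{ij}\norm{\bv_i-\bv_j}.
\label{eq:poincare}
\end{equation}
Indeed, \eqref{eq:suf1} gives this for scalars in $\{0,1\}$. Integration over level sets extends it to real scalars, and averaging over projections onto a uniformly random direction extends it to vectors.

Let $\br_i'$ be the vector inside the norm in \eqref{eq:suf2}. Since $\sum_i\br_i'=\bz$, we have
\[
\sum_i\ip{\bv_i}{\br_i'}=\frac1{|A_m|}\sum_{i<j}\ip{\bv_i-\bv_j}{\br_i'-\br_j'}\le\gamma\sum_{i<j}p_{ij}\norm{\bv_i-\bv_j}
\]
by \eqref{eq:suf2} and \eqref{eq:poincare}. The right side is the support function of the compact convex set of all $(\sum_jp_{ij}\z'_{ij})_i$ with $\z'_{ij}=-\z'_{ji}$ and $\|\z'_{ij}\|\le\gamma$. Therefore $\br_i'=\sum_jp_{ij}\z'_{ij}$ for some such $\z'$. The choice $\z_{ij}=\z^0_{ij}+\z'_{ij}$ within each $A_m$ completes a solution of \eqref{eq:kkt}.
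\end{proof}

\section{Lower bound}
\label{sec:lower}

In this section $w_m=1/K$ and $\sigma_m=\sigma>0$ for all $m$. We allow $D=\infty$, meaning no restriction on the number of terms.

\begin{theorem}
\label{thm:lower}
For each $n$, fix weights of average degree at most $D$, with $\max_is_i=o(n)$. In each of the following cases, the probability that some $\lambda$ gives error at most $\eta$ tends to $0$ as $n\to\infty$.

(a) $0<\epsilon<1$, $K\ge C\epsilon^{-4}$, $Q\ge1+\epsilon$, and $\eta=c\epsilon^2/K$.

(b) $K\ge Cd$, $D<\infty$, and $\eta=\exp(-144\,dD/K^2)/(2000K^2)$.
\end{theorem}

\noindent{\bf Note}: The weights may be designed with full knowledge of the mixture, and $\lambda$ may be chosen after seeing the samples. Random weights independent of the samples are covered by conditioning.

\medskip
The proof needs a geometric fact, which says that no arrangement of the centers makes the directions of pull nearly constant. For the vectors in \eqref{eq:F}, put
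\[
\bar\bu_m=\frac1K\sum_k\bu_{mk},\quad
\alpha=\frac1K\sum_m\norm{\bar\bu_m}^2,\quad
\nu_m=\frac1K\sum_k\norm{\bu_{mk}-\bar\bu_m}^2,\quad
\nu=\frac1K\sum_m\nu_m.
\]

\begin{lemma}
\label{lem:geom}
For any distinct $\hat\x_1,\ldots,\hat\x_K$ we have $\nu_m\le1$ and
\[
\alpha\ge\frac14,\qquad\nu\ge\frac12\Big(1-\frac1K\Big),\qquad\max_{m\ne k}\ip{\bar\bu_m-\bar\bu_k}{\bu_{mk}}\ge1.
\]
\end{lemma}

\begin{proof}
The cosines of the three angles of a triangle, possibly a flat one, have sum in $[1,3/2]$. Expanding the squares shows that $K^3\alpha$ equals $K(K-1)$ plus twice the total of these sums over all $\binom K3$ triangles. Hence $(1-K^{-2})/3\le\alpha\le(1-1/K)/2$. Since $\nu_m=1-1/K-\norm{\bar\bu_m}^2$, all claims but the last follow.

For the last claim, choose $m,k$ to maximize $\norm{\hat\x_m-\hat\x_k}$. The inner product is the average over $l$ of $\ip{\bu_{ml}}{\bu_{mk}}+\ip{\bu_{kl}}{\bu_{km}}$. This equals $1$ for $l\in\{m,k\}$. For other $l$ it is the sum of the cosines of the two angles adjacent to a longest side of a triangle. Both cosines are nonnegative, and projecting the other two sides onto the longest shows that their sum is at least $1$.
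\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the probability stays bounded away from zero along a subsequence. In both cases we have $\eta\le1/(20K)$, taking $c$ small.

\medskip\noindent\underline{Reduction to fixed centers}\\
For a solution with error at most $\eta$, set $\bb_m=(\bmu_m-\hat\x_m)/\lambda$, $\tau=\sigma/\lambda$ and $t=\tau\sqrt d$. Then
\begin{equation}
\F_i=\bb_{\ell_i}+\tau\g_i-\sum_jp_{ij}\bu_{\ell_i\ell_j}.
\label{eq:F2}
\end{equation}
The parameters $(\bu,\bb,t)$ depend on the samples. Our first task is to replace them by constants.

By \eqref{eq:kkt}, $\norm{\bb_m+\tau\g_i}\le s_i$ for $i\in G_m\setminus O$. At least half of all indices have $s_i\le2$. Thus, outside an event of probability $o(1)$, at least $2/5$ of the indices in each $G_m$ satisfy $\norm{\bb_m+\tau\g_i}\le2$. Every ball of radius $\sqrt d/10$ has Gaussian measure below $1/5$, by Anderson's inequality and the Chernoff bound for the chi-squared distribution. The uniform law of large numbers for balls therefore gives $t\le20$. Also, at most a fraction $1/4+o(1)$ of $G_m$ has $\norm{\g_i}>2\sqrt d$, so $\norm{\bb_m}\le42$.

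Let $\Theta$ be the closure of the set of triples $(\bu,\bb,t)$ that obey these two bounds and arise from distinct centers and some $\lambda>0$. It is compact. The conclusions of Lemma~\ref{lem:geom} hold on $\Theta$ by continuity. So does
\begin{equation}
\ip{\bb_m-\bb_k}{\bu_{mk}}\le\Delta\tau/\sigma,
\label{eq:diam}
\end{equation}
because for actual centers the left side is $(\ip{\bmu_m-\bmu_k}{\bu_{mk}}-\norm{\hat\x_m-\hat\x_k})/\lambda$.

Repeated subdivision of $\Theta$ and a diagonal argument give a fixed triple in $\Theta$ and a further subsequence with the following property. For every $\zeta>0$, with probability bounded away from zero, some solution has error at most $\eta$ and has each of $\bu_{mk},\bb_m,t$ within $\zeta$ of its fixed value. From now on $n$ runs along this subsequence, $(\bu,\bb,t)$ is the fixed triple, and $\F_i$, $Z$ and $Z_0$ are defined from it through \eqref{eq:F2}.

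Call random vectors $\bv_1,\ldots,\bv_n$, which are functions of the samples, \emph{admissible} if $\norm{\bv_i}\le T$ and altering one sample $(\ell_k,\g_k)$, $k\ne i$, moves $\bv_i$ by at most $Lp_{ik}/(1+s_i)$. Here $T$ and $L$ must not depend on $n$. We claim that for admissible vectors
\begin{equation}
E[Z(\bv)]\le T\beta n+o(n),\qquad\mbox{where }\beta=45\eta+t\sqrt\eta,
\label{eq:master}
\end{equation}
and that
\begin{equation}
E[Z_0]\le3\eta n+o(n).
\label{eq:master0}
\end{equation}

To see this, note that $\norm{\F_i}\le H_i:=42+s_i+\tau\norm{\g_i}$ and $\sum_i\norm{\g_i}^2=(1+o(1))dn$ in probability. By \eqref{eq:error} and Cauchy--Schwarz, $\sum_{i\in O}H_i\le(43\eta+t\sqrt\eta+o(1))n$. Moving the parameters by $\zeta$ changes the $\F_i$ by a total of $O(\zeta n)$. Theorem~\ref{thm:cond}(a) therefore shows that the inequalities
\[
Z(\bv)\le T(\beta+O(\zeta))n,\qquad Z_0\le(3\eta+O(\zeta))n
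\]
hold with probability bounded away from zero.

Now replace sample $k$ by an independent copy, and let $H_k'$ be the new value of $H_k$. Then $Z_0$ changes by at most $1+3s_k$, and $Z(\bv)$ changes by at most
\[
T(H_k+H_k')+4Ts_k+L\sum_ip_{ik}\frac{H_i+s_i}{1+s_i}.
\]
The $L^2$ norm of this expression is at most a constant times $1+s_k$. Since $\sum_k(1+s_k)^2=o(n^2)$, the Efron--Stein inequality shows that $Z(\bv)$ and $Z_0$ have variance $o(n^2)$. Chebyshev's inequality, followed by $\zeta\to0$, proves \eqref{eq:master} and \eqref{eq:master0}.

\medskip\noindent\underline{The row sums are nearly equal}\\
Because the weights do not depend on the labels,
\begin{equation}
E[\F_i\mid\ell_i=m]=\bb_m-s_i\bar\bu_m.
\label{eq:condmean}
\end{equation}
Let $\chi_i=1$ for the $\lfloor n/2\rfloor$ indices with smallest $s_i$, let $\chi_i=-1$ for the $\lfloor n/2\rfloor$ with largest $s_i$, and let $\chi_i=0$ for any index left over. Take $\bv_i=\chi_i\bar\bu_{\ell_i}$. If $s_*$ is a median of the $s_i$, the first sum in $Z(\bv)$ has expectation $\alpha\sum_i|s_i-s_*|$. The second has expectation at most $n/K$. Since the $s_i$ have mean $1$, we have $\sum_i|s_i-1|\le2\sum_i|s_i-s_*|$. Thus \eqref{eq:master} and Lemma~\ref{lem:geom} give, for large $n$,
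\begin{equation}
\frac1n\sum_i|s_i-1|\le8\Big(\frac1K+\beta\Big)+o(1)\le\frac{63}{\sqrt K}.
\label{eq:regular}
\end{equation}
Below, $D_i$ denotes the number of $j$ with $p_{ij}>0$, so that $\sum_iD_i\le Dn$.

\medskip\noindent\underline{Proof of (a)}\\
Put $\delta=\sqrt c\,\epsilon$, so that $\eta=\delta^2/K$. We choose $c$ small and then $C$ so large that $63/\sqrt K\le\delta^2$. The constants in $O(\delta)$ below are absolute and do not depend on $c$ or $C$. Define
\[
\f_i=\F_i-E[\F_i\mid\ell_i]=\tau\g_i-\sum_jp_{ij}(\bu_{\ell_i\ell_j}-\bar\bu_{\ell_i}),\qquad
\rho_i^2=E\norm{\f_i}^2=t^2+\nu q_i^2,
\]
where $q_i^2=\sum_jp_{ij}^2$. Let
\[
J=\{i:|s_i-1|\le\delta\},\qquad J'=\{i\in J:\rho_i\ge\delta/K\}.
\]
By \eqref{eq:regular}, $|J|\ge(1-\delta)n$. We have $q_i^2\ge s_i^2/D_i$, and the function $x\mapsto(t^2+1/(2x))^{1/2}$ is convex and decreasing. Lemma~\ref{lem:geom} and Jensen's inequality on $J$ give
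\begin{equation}
\frac1n\sum_{i\in J'}\rho_i\ge(1-O(\delta))\sqrt{t^2+\frac1{2D}}-\frac\delta K.
\label{eq:rholower}
\end{equation}

We bound the same sum from above by testing against a truncation of $\f_i/\rho_i$. Let $\Pi$ be the projection onto the ball of radius $3/\delta$ about the origin. Set $\y_i=\f_i/\rho_i$ for $i\in J'$, set $\y_i=\bz$ otherwise, and take
\[
\bv_i=\Pi\y_i-E[\Pi\y_i\mid\ell_i].
\]
These vectors are admissible with $T=6/\delta$ and $L=6K/\delta$.

Independent centered vectors satisfy $E\|\sum_j\X_j\|^4\le\sum_jE\|\X_j\|^4+3(\sum_jE\|\X_j\|^2)^2$. Using $\nu_m\le1$ and $\nu\ge1/4$, we obtain $E[\norm{\f_i}^4\mid\ell_i]\le7(t^2+q_i^2)^2\le112\rho_i^4$. Also $\norm{\y-\Pi\y}\le\delta\norm{\y}^2/12$ for every $\y$. The vector $\y_i-\bv_i$ is $\y_i-\Pi\y_i$ minus its conditional mean, so
\begin{equation}
E[\norm{\y_i-\bv_i}^2\mid\ell_i]\le\delta^2.
\label{eq:trunc}
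\end{equation}
Since $E[\bv_i\mid\ell_i]=\bz$, it follows that for $i\in J'$
\begin{equation}
E\ip{\bv_i}{\F_i}=\rho_iE\ip{\bv_i}{\y_i}\ge(1-\delta)\rho_i.
\label{eq:gain}
\end{equation}

Next fix $i\ne j$ and condition on $\ell_i=\ell_j=m$. Define $\y_i',\bv_i'$ in the same way as $\y_i,\bv_i$, but with $\ell_j$ replaced by a fresh uniform label. Define $\y_j',\bv_j'$ similarly, with $\ell_i$ replaced by another fresh label. Then $(\y_i',\bv_i')$ has the law of $(\y_i,\bv_i)$ given only $\ell_i=m$. Moreover, $\norm{\bv_i-\bv_i'}\le2p_{ij}/\rho_i$ if $i\in J'$, and the difference vanishes otherwise. The main point is that $\y_i'$ and $\y_j'$ cannot be negatively correlated, whatever the graph: for $i,j\in J'$,
\[
E\big[\ip{\y_i'}{\y_j'}\mid\ell_i=\ell_j=m\big]=\frac{\nu_m}{\rho_i\rho_j}\sum_kp_{ik}p_{jk}\ge0.
\]
Averaging over $m$ gives $E[\|\y_i'-\y_j'\|^2\mid\ell_i=\ell_j]\le2$ for all $i\ne j$. By \eqref{eq:trunc}, the conditional mean of $\|\bv_i'-\bv_j'\|$ is then at most $\sqrt2+2\delta$. Therefore
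\begin{equation}
E\sum_{i<j,\ \ell_i=\ell_j}p_{ij}\norm{\bv_i-\bv_j}\le\frac n{2K}(\sqrt2+2\delta)+\frac2K\sum_{i\in J'}\frac{q_i^2}{\rho_i}.
\label{eq:cost}
\end{equation}
We have $q_i^2/\rho_i\le4\rho_i$ and $T\beta\le270\delta/K+\delta t$. Substituting \eqref{eq:gain} and \eqref{eq:cost} in \eqref{eq:master} yields
\[
\Big(1-\delta-\frac8K\Big)\frac1n\sum_{i\in J'}\rho_i\le\frac{1+O(\delta)}{\sqrt2\,K}+\delta t+o(1).
\]
Together with \eqref{eq:rholower}, this proves
\begin{equation}
K^2\Big(\frac1D+2t^2\Big)\le1+O(\delta).
\label{eq:almost}
\end{equation}

It remains to bound $t$ from below. By \eqref{eq:almost}, $t\le1/K$, and so $K\beta=O(\delta)$. Apply \eqref{eq:master} with $\bv_i$ equal to a fixed unit vector when $\ell_i=m$, and zero otherwise. The second sum in $Z(\bv)$ vanishes, and \eqref{eq:condmean} gives $\norm{\bb_m-\bar\bu_m}\le K\beta$ for every $m$. The last claim of Lemma~\ref{lem:geom} and \eqref{eq:diam} now imply $\Delta\tau/\sigma\ge1-O(\delta)$. Hence $t^2\ge(1-O(\delta))d\sigma^2/\Delta^2$, and \eqref{eq:almost} gives $Q\le1+O(\delta)$. For small $c$ this contradicts $Q\ge1+\epsilon$.

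\medskip\noindent\underline{Proof of (b)}\\
Since $K$ is large, \eqref{eq:regular} shows that at least $n/2$ indices have both $1/2\le s_i\le2$ and $D_i\le4D$. Also $\nu\ge2/5$, so at least $K/5$ labels have $\nu_m\ge1/4$. Fix such an index $i$ and such a label $m$, and condition on $\ell_i=m$ and on $\g_i$.

There is a unit vector $\be$ for which the numbers $\psi_k=\ip{\be}{\bar\bu_m-\bu_{mk}}$ have mean square $V\ge\nu_m/d\ge1/(4d)$. They have mean zero and lie in $[-2,2]$. Choose the sign of $\be$ so that $\ip{\be}{\bb_m+\tau\g_i-s_i\bar\bu_m}\ge0$. Then
\[
\norm{\F_i}-p(i,G_m)\ge Y:=\sum_jp_{ij}\psi_{\ell_j}-p(i,G_m),\qquad Y\le4.
\]
Change the law of each of the $D_i$ neighboring labels so that the value $k$ has probability $(1+3\psi_k/(KV))/K$. These numbers lie in $[0,2/K]$ because $K\ge24d$. Under the new law, $Y$ has mean at least $s_i(3/K-2/K)\ge1/(2K)$. Under the original law, the likelihood ratio has second moment $(1+9/(K^2V))^{D_i}\le e^{144dD/K^2}$. Cauchy--Schwarz gives
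\[
\frac1{4K^2}\le E[Y_+^2]\,e^{144dD/K^2}\le16\,E[\min\{1,Y_+\}]\,e^{144dD/K^2}.
\]
Summing over $i$ and averaging over $m$, we find $E[Z_0]\ge ne^{-144dD/K^2}/(640K^2)$. This contradicts \eqref{eq:master0}, since $1/640>3/2000$.
\end{proof}

\section{Recovery on a sparse graph}
\label{sec:upper}

We return to general $w_m$ and $\sigma_m$. Let $n$ be even and let $D$ be a fixed positive integer. Draw $D$ independent uniform perfect matchings of $\{1,\ldots,n\}$, independently of the samples. Let $p_{ij}$ be the fraction of them that contain $\{i,j\}$. Then $s_i=1$ for all $i$, and the average degree is at most $D$.

The hypotheses of the next theorem refer to the optimizer $\y_1,\ldots,\y_K$ of the problem on the means,
\begin{equation}
\min\ \frac12\sum_mw_m\norm{\y_m-\bmu_m}^2+\lambda\sum_{m<k}w_mw_k\norm{\y_m-\y_k}.
\label{eq:means}
\end{equation}
When the $\y_m$ are distinct, let $\bu_{mk}$ now be the unit vector along $\y_m-\y_k$, with $\bu_{mm}=\bz$, and let $\bar\bu_m=\sum_kw_k\bu_{mk}$. Optimality in \eqref{eq:means} means that $\bmu_m-\y_m=\lambda\bar\bu_m$. Define
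\[
\Sigma_m=\sum_kw_k(\bu_{mk}-\bar\bu_m)(\bu_{mk}-\bar\bu_m)^T,\qquad
\Gamma_m=\frac{\sigma_m^2}{\lambda^2}I+\frac1D\Sigma_m.
\]
The two terms of $\Gamma_m$ account for the Gaussian noise and for the sparsity of the graph. Matrix norms are spectral.

\begin{theorem}
\label{thm:upper}
Let $0<\gamma\le1/4$ and $0<\eta\le(\gamma w_{\min}/100)^4$. Suppose that for all $m$ and all $k\ne m$,
\begin{align}
\norm{\y_m-\y_k}&\ge\gamma\lambda,\label{eq:H1}\\
2\tr\Gamma_m&\le(1-2\gamma)^2w_m^2,\label{eq:H2}\\
\norm{\Gamma_m}+w_m/D&\le c\gamma^2w_m^2/\log(1/\eta).\label{eq:H3}
\end{align}
Then the optimizer of \eqref{eq:son} has error at most $\eta$ with probability tending to $1$ as $n\to\infty$.
\end{theorem}

We use one form of Talagrand's inequality. Let $\X$ be a sum of independent centered vectors, each of which is either Gaussian or bounded in norm by $b>0$. If $E\norm{\X}^2\le M^2$, then for $r>0$
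\begin{equation}
\Pr(\norm{\X}>M+r)\le\exp\left(-\frac{r^2}{2\norm{\operatorname{Cov}\X}+4bM+3br}\right).
\label{eq:KR}
\end{equation}
For bounded summands this is \cite[Theorem 1.1]{KR}, applied to linear functionals of norm one. A Gaussian summand is a limit in law of sums of small bounded vectors with the same total covariance, which gives the stated form.

\begin{proof}
Put $\kappa=\gamma w_{\min}/100$, so that $\eta\le\kappa^4$. Note that \eqref{eq:H3} gives $Dw_m\ge\log(1/\eta)/(c\gamma^2)$.

\medskip\noindent\underline{Properties of the graph}\\
With probability tending to $1$,
\begin{align}
p(S,S)&\le\kappa|S|&&\mbox{whenever }|S|\le\kappa^2n/50,\label{eq:G1}\\
p(S,S)&\le\tfrac23w_m|S|&&\mbox{whenever }S\subseteq G_m,\ |S|\le|G_m|/2.\label{eq:G2}
\end{align}
To prove this, fix a set $S$ of size $s=xn$. The number of edges of one matching inside $S$ has $k$th factorial moment
\[
\prod_{j=0}^{k-1}\frac{(s-2j)(s-2j-1)}{2(n-2j-1)}\le(xs/2)^k\qquad(2k\le s).
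\]
The total over the $D$ matchings thus obeys the Chernoff bound for a Poisson variable of mean $Dxs/2$. That is, for $y\ge x$,
\[
\Pr(p(S,S)\ge ys)\le\exp\big(-\tfrac12Ds\,[y\log(y/x)-y+x]\big).
\]
For \eqref{eq:G1}, take $y=\kappa$. There are at most $(e/x)^s$ sets of size $s$, and $D\kappa\ge4$, so together they contribute at most $(e^3x/\kappa^2)^s$. For \eqref{eq:G2}, condition on the labels; we may assume $|G_m|\le1.2w_mn$. There are at most $(4w_m/x)^s$ sets of size $s$. With $y=2w_m/3$ and $x\le0.6w_m$, the bracket is at least an absolute constant times $w_m\log(4w_m/x)$. Since $Dw_m$ is large, these sets contribute at most $(x/(4w_m))^s$. In both cases the bound is at most $2^{-s}$ and tends to zero for each fixed $s$, so its sum over $s\ge1$ tends to zero.

The expected number of cycles of length at most five, including double edges, is bounded in $n$. We may therefore also assume that, for all but $o(n)$ indices, the neighborhood of radius two is a tree.

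\medskip\noindent\underline{Approximate multipliers}\\
For $i\in G_m$ define
\[
\f_i=\frac{\ba_i-\y_m}\lambda-\sum_jp_{ij}\bu_{m\ell_j}=\frac{\sigma_m}\lambda\g_i-\sum_jp_{ij}(\bu_{m\ell_j}-\bar\bu_m).
\]
Call a pair $i,j\in G_m$ \emph{long} if $\norm{\f_i-\f_j}>(1-\gamma)w_m$. Set $\z^0_{ij}=\bz$ for long pairs, and $\z^0_{ij}=(\f_i-\f_j)/w_m$ for the other pairs in $G_m$. Call $i\in G_m$ \emph{good} if
\begin{equation}
|p(i,G_m)-w_m|\le\frac{\gamma w_m}{100}\qquad\mbox{and}\qquad
\Big\|\f_i-\sum_{j\in G_m}p_{ij}\z^0_{ij}\Big\|\le\frac{3\gamma w_m}{100}.
\label{eq:good}
\end{equation}

Fix the graph and an index $i$ whose neighborhood of radius two is a tree, and condition on $\ell_i=m$. We show that $i$ is good with probability at least $1-\eta/3$. Each application of \eqref{eq:KR} below has
\[
b=2/D,\qquad\norm{\operatorname{Cov}\X}\le2\norm{\Gamma_m},\qquad M\le w_m,\qquad r=\gamma w_m/300.
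\]
By \eqref{eq:H3} with $c$ small, each has failure probability at most $\eta^6$. The first condition in \eqref{eq:good} also fails with probability at most $\eta^6$, by the binomial Chernoff bound. The vector in the second condition equals
\begin{equation}
\Big(1-\frac{p(i,G_m)}{w_m}\Big)\f_i+\frac1{w_m}\sum_{j\in G_m}p_{ij}\f_j+\frac1{w_m}\sum_{\substack{j\in G_m\\ i,j\text{ long}}}p_{ij}(\f_i-\f_j).
\label{eq:three}
\end{equation}
We bound each of these terms by $\gamma w_m/100$.

For the first term, $\f_i$ has covariance $\Gamma_m$. Inequality \eqref{eq:KR} with $M=w_m/\sqrt2$ gives $\norm{\f_i}\le w_m$, which suffices.

For the second term, condition also on the labels of the neighbors of $i$. We may assume that at most $2Dw_m$ of them equal $m$. For each such neighbor $j$, write $\f_j=\f_j^\circ+\bar\bu_m/D$, where the last summand is the contribution of $i$. The $\f_j^\circ$ are independent and centered, with covariance at most $\Gamma_m$. The second term thus lies within $2/D\le r$ of $\X=(Dw_m)^{-1}\sum_j\f_j^\circ$. We have $E\norm{\X}^2\le w_m/D\le r^2$ by \eqref{eq:H2} and \eqref{eq:H3}. Inequality \eqref{eq:KR} with $M=r$ bounds the second term by $3r$, as required.

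For the third term, condition instead on $\ell_j=m$ for a single neighbor $j$. The contributions of $i$ and $j$ to each other cancel in $\f_i-\f_j$. What remains is a sum of independent centered vectors with covariance at most $2\Gamma_m$. By \eqref{eq:H2} we may take $M=(1-2\gamma)w_m$, so the pair is long with probability at most $\eta^6$. Cauchy--Schwarz now bounds the expected norm of the third term by $w_m\eta^3$. By Markov's inequality, it exceeds $\gamma w_m/100$ with probability at most $100\eta^3/\gamma$.

The total failure probability is at most $3\eta^6+100\eta^3/\gamma\le\eta/3$. Given the graph, both $\f_i$ and the goodness of $i$ depend only on samples within distance two of $i$. Since the degrees are bounded, Chebyshev's inequality shows that, with probability tending to $1$, at most $\eta n/2$ indices are not good and
\begin{equation}
|G_m|=(w_m+o(1))n,\qquad\Big\|\sum_{i\in G_m}\f_i\Big\|=o(n),\qquad\sum_i\norm{\f_i}^2\le n.
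\label{eq:lln}
\end{equation}
The rest of the argument is deterministic.

\medskip\noindent\underline{The sets $A_m$}\\
Start with $B=B_0$, the set of indices that are not good. As long as some $i\notin B$ has $p(i,B)>\kappa$, add it to $B$. Each addition increases $p(B,B)$ by more than $2\kappa$. After $|B_0|\ge1$ additions we would have $p(B,B)>\kappa|B|$ with $|B|\le\eta n$, contrary to \eqref{eq:G1}. The process therefore stops with $|B|\le\eta n$.

Let $A_m=G_m\setminus B$, so that $|A_m|\ge w_{\min}n/2$. Each $i\in A_m$ is good and has $p(i,B)\le\kappa$. In particular $p(i,A_m)\ge0.99w_m$. By \eqref{eq:G2}, condition \eqref{eq:suf1} holds with $h_m=w_m/4$.

\medskip\noindent\underline{Location of the centers}\\
Let $\tilde\x$, $\z_{ij}$ and $\br_i$ be as in Section~\ref{sec:conditions} for these sets. Write $\hat\x_m$ for the value of $\tilde\x$ on $A_m$ and $\hat\bu_{mk}$ for the value of $\z_{ij}$ on $A_m\times A_k$, with $\hat\bu_{mm}=\bz$. Put $\bxi_m=(\hat\x_m-\y_m)/\lambda$. For $i\in A_m$,
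\begin{equation}
\br_i=\f_i-\bxi_m-\sum_kp(i,A_k)(\hat\bu_{mk}-\bu_{mk})+\sum_{j\in B}p_{ij}(\bu_{m\ell_j}-\z_{ij}).
\label{eq:rf}
\end{equation}
Take the inner product with $\bxi_m$, and sum over $i\in A_m$ and over $m$. The left side sums to zero. Monotonicity of subgradients gives $\ip{\bxi_m-\bxi_k}{\hat\bu_{mk}-\bu_{mk}}\ge0$. With $\xi=\max_m\norm{\bxi_m}$, we conclude that
\[
\sum_m|A_m|\norm{\bxi_m}^2\le\xi\Big(\sum_m\Big\|\sum_{i\in A_m}\f_i\Big\|+2|B|\Big)\le\xi\big(o(1)+\sqrt\eta+2\eta\big)n\le2\xi\sqrt\eta\,n.
\]
The middle step uses \eqref{eq:lln} and Cauchy--Schwarz on $B$. Hence $\xi\le4\kappa^2/w_{\min}=\gamma\kappa/25$. By \eqref{eq:H1}, the $\hat\x_m$ are distinct and $\norm{\hat\bu_{mk}-\bu_{mk}}\le4\xi/\gamma\le4\kappa/25$.

Equation \eqref{eq:rf} now gives $\norm{\br_i-\f_i}\le3\kappa$. Combining this with \eqref{eq:good} and $p(i,B)\le\kappa$, we obtain
\[
\Big\|\br_i-\sum_{j\in A_m}p_{ij}\z^0_{ij}\Big\|\le4\kappa+\frac{3\gamma w_m}{100}\le\frac{\gamma w_m}8=\frac{\gamma h_m}2.
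\]
Theorem~\ref{thm:cond}(b) shows that $\x^*=\tilde\x$. Only indices in $B$ can be misplaced.
\end{proof}

We now specialize the hypotheses, first to arbitrary mixtures and then to the case that attains the lower bound.

\begin{corollary}
\label{cor:general}
Let $0<\eta\le(w_{\min}/400)^4$. The error is at most $\eta$ with probability tending to $1$, provided that
\[
D\ge\frac{C\log(1/\eta)}{w_{\min}^2}\qquad\mbox{and}\qquad
C\sqrt{d+\log(1/\eta)}\,\max_m\frac{\sigma_m}{w_m}\le\lambda\le\frac13\min_{m\ne k}\norm{\bmu_m-\bmu_k}.
\]
\end{corollary}

\begin{proof}
Take $\gamma=1/4$. Optimality in \eqref{eq:means} gives $\norm{\y_m-\bmu_m}\le\lambda$, and hence \eqref{eq:H1}. Since $\norm{\Sigma_m}\le\tr\Sigma_m\le1$, conditions \eqref{eq:H2} and \eqref{eq:H3} hold when $C$ is large.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Let $w_m=1/K$, $\sigma_m=\sigma$, and $\norm{\bmu_m-\bmu_k}=\Delta$ for all $m\ne k$. Let $0<\epsilon<1$ and let $K$ be sufficiently large in terms of $\epsilon$. If $Q\le1-\epsilon$, then $\lambda=(1-\epsilon/6)\Delta$ gives error at most $e^{-c\epsilon^2K}$ with probability tending to $1$.
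\end{corollary}

\begin{proof}
Take $\gamma=\epsilon/6$ and let $\bar\bmu$ be the average of the means. The points $\y_m=\bar\bmu+\gamma(\bmu_m-\bar\bmu)$ have $\bu_{mk}=(\bmu_m-\bmu_k)/\Delta$. They satisfy $\bmu_m-\y_m=\lambda\bar\bu_m$, so they solve \eqref{eq:means}, and \eqref{eq:H1} holds. The matrix $\Sigma_m$ is $1/(2K)$ times an orthogonal projection of rank $K-1\le d$. Therefore
\[
2\tr\Gamma_m\le\frac{2d\sigma^2}{\lambda^2}+\frac1D\le\frac{1-6\gamma}{(1-\gamma)^2K^2}\le\frac{(1-2\gamma)^2}{K^2},
\]
which is \eqref{eq:H2}. Moreover $\norm{\Gamma_m}\le\tr\Gamma_m/(K-1)\le K^{-3}$, and $w_m/D\le K^{-3}$ because $D\ge K^2$. Thus \eqref{eq:H3} holds with $\eta=e^{-c\epsilon^2K}$ for a suitable $c$. For large $K$ this $\eta$ is at most $(\gamma/(100K))^4$.
\end{proof}

Corollary~\ref{cor:general} has the same separation as \eqref{eq:jvz}, up to the constant, with $O(n)$ terms in place of $\binom n2$. Its degree cannot be reduced by more than a constant factor in fixed dimension. Indeed, for equal probabilities and variances, $K\ge Cd$ and $\eta\le(400K)^{-4}$, Theorem~\ref{thm:lower}(b) forces
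\[
D\ge\frac{K^2\log(1/\eta)}{288\,d}
\]
for every arrangement of the means.

For equidistant means, Theorem~\ref{thm:lower}(a) and Corollary~\ref{cor:sharp} also determine the constant. Let $K\to\infty$ with $D/K^2$ tending to a limit. If the limit is less than $1$, no separation permits error $o(1/K)$. If it exceeds $1$, the least separation that does so is
\begin{equation}
\Delta=(1+o(1))\,\frac{\sqrt{2d}\,K\sigma}{\sqrt{1-K^2/D}}.
\label{eq:tradeoff}
\end{equation}
The lower bound includes $D=\infty$, so no weights covered by Theorem~\ref{thm:lower} improve the order $\sqrt d\,\sigma/w_{\min}$ in \eqref{eq:jvz}. Degree $2K^2$ already comes within a factor $\sqrt2+o(1)$ of the best separation attainable with all pairs.

\section{Discussion}

The decoupling used by Jiang et al.\ survives sparsification in an approximate form. A cluster feels the others as additional noise of covariance $\lambda^2\Sigma_m/D$. Increasing $\lambda$ overcomes the Gaussian noise, but the additional noise grows in proportion to $\lambda$. This is why the required separation in \eqref{eq:tradeoff} diverges at a finite degree.

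The lower bound does not apply to nearest-neighbor or other data-dependent weights, which can avoid most edges between components. Two questions remain for weights fixed in advance. Theorem~\ref{thm:lower}(a) shows that the error is at least of order $1/K$, and we do not know whether it must in fact be bounded below by a constant depending only on $\epsilon$. We also do not know whether, for very uneven row sums, the theorem remains true without the second requirement in \eqref{eq:error}.

\end{document}
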